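# How Much Faster Is Adaptive Sampling? The Exact Adaptivity Gap of Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive sampling rules for coordinate descent are usually compared with uniform or norm-based sampling. We compare them with the *best* fixed distribution and compute the largest possible speed-up. Consider least squares problems that have independent columns and need many epochs. The worst-case time to reduce the error by a factor $\varepsilon$ can be improved through adaptivity by at most
$$\frac{\pi}{4}\cdot\frac{1+\sqrt\varepsilon}{1-\sqrt\varepsilon}\,\ln\frac1\varepsilon ,$$
and this value is sharp. It is about $3.17$ for halving the error, whatever the dimension. The same constant is exact for the Lasso and the hinge-loss SVM near a nondegenerate solution. For least squares with a $k$-dimensional kernel, $\pi$ becomes $(4+o(1))\ln k$.

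## 1 Introduction

The speed of coordinate descent (CD) depends on how the coordinates are chosen. Fixed non-uniform distributions improve on uniform sampling (Nesterov, 2012; Zhao and Zhang, 2015). Perekrestenko, Cevher and Jaggi (2017) go further and recompute the distribution from dual residuals or coordinate-wise duality gaps. Their adaptive schemes outperform uniform and norm-based sampling in experiments. In the best case, the leading term of their bound improves on the uniform one by $n^{3/2}$.

Such a gain has two possible sources. An adaptive rule may find good long-run frequencies, which a fixed distribution could copy. Or it may profit from reacting to the iterate. To separate the two, we ask: *by how much can any adaptive rule beat the best fixed distribution?*

We study the template of Perekrestenko et al. with a quadratic smooth part,
$$\min_{\alpha\in\mathbb R^n}\ \mathcal O(\alpha):=\tfrac12\|A\alpha-y\|^2+\sum_i g_i(\alpha_i),\tag{1}$$
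where each $g_i$ is closed, proper and convex. It contains least squares, the Lasso and the dual of the hinge-loss SVM.

**Contributions.**

- We prove a lower bound on the running time of every coordinate order, including orders chosen with knowledge of the solution, and construct problems on which it is asymptotically attained.
- We determine the exact gap between adaptive and fixed sampling at every accuracy. Its constant comes from Grothendieck's inequality and grows only with the logarithm of the nullity of $A$.
- We determine the exact gap to uniform sampling, which is linear in $n$.
- For every instance of (1), we show that sampling from the empirical frequencies of a run recovers half of its progress in three times as many steps.

*Outline:* Section 2 defines the gap, and Section 3 computes it. Section 4 treats the Lasso and the SVM. Section 5 relates the results to earlier work. The longer proofs are in Appendix A.

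## 2 Preliminaries

### 2.1 Coordinate descent

We assume that (1) has a minimizer $\alpha^\star$ and that $\mathcal O(\alpha^{(0)})<\infty$. A CD step picks an index $i$ and minimizes $\mathcal O$ exactly over $\alpha_i$. The suboptimality $\Delta_t:=\mathcal O(\alpha^{(t)})-\mathcal O(\alpha^\star)$ never increases. Rescaling a variable does not affect the method, so whenever CD is run on $A=[a_1,\dots,a_n]$ we take $\|a_i\|=1$.

Write $V=\operatorname{range}(A)$, and call $\dim\ker A$ the *nullity*. For least squares ($g=0$), put $r_t=A(\alpha^{(t)}-\alpha^\star)\in V$. Then $\Delta_t=\frac12\|r_t\|^2$, and a step on coordinate $i$ is the projection $r\mapsto(I-a_ia_i^\top)r$. Every $r_0\in V$ arises from $\alpha^{(0)}=0$ and some $y$.

For a distribution $p$ and a vector $u$ that vanishes off the support of $p$, set $\|u\|_{[p]}^2:=\sum_{p_i>0}u_i^2/p_i$.

### 2.2 Two spectral constants

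**Definition 2.1** (cf. Gower et al., 2019). For any nonzero matrix $A$, normalized or not, let
$$\mu:=\min_{r\in V,\ \|r\|=1}\ \max_i\,(a_i^\top r)^2,\qquad \nu(p):=\min_{r\in V,\ \|r\|=1}\ \sum_ip_i(a_i^\top r)^2 .$$
Let $\nu^\star:=\max_p\nu(p)$, attained at $p^\star$. Let $\gamma_k$ be the supremum of $\mu/\nu^\star$ over all nonzero matrices of nullity at most $k$.

Clearly $0<\nu^\star\le\mu$.

**Lemma 2.2.** *Let $r\in V$.*

*(a) There is $u$ with $Au=r$ and $\mu\|u\|_1^2\le\|r\|^2$.*

*(b) If $p>0$, there is $u$ with $Au=r$ and $\nu(p)\|u\|_{[p]}^2\le\|r\|^2$.*

*Proof.* The support function of $\operatorname{conv}\{\pm a_i\}$ is at least $\sqrt\mu$ on the unit sphere of $V$. So this set contains the ball of radius $\sqrt\mu$ in $V$, which is (a). For (b), let $M=\sum_ip_ia_ia_i^\top$ act on $V$ and take $u_i=p_ia_i^\top M^{-1}r$. Then $Au=r$ and $\|u\|_{[p]}^2=r^\top M^{-1}r$. ∎

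If the columns are independent, $u$ is unique and $\mu$ is the strong convexity constant of $\frac12\|A\alpha\|^2$ in the $\ell_1$ norm. In that case $\nu(p)>0$ forces $p>0$. For unit columns, (b) with $r=a_i$ then gives $\nu(p)\le p_i$.

### 2.3 The adaptivity gap

**Definition 2.3.** Consider least squares with matrix $A$, and let $0<\varepsilon<1$.

- $T_{\rm ada}$ is the least $T$ such that, for every $y$, some sequence of $T$ indices gives $\Delta_T\le\varepsilon\Delta_0$.
- $T_{\rm fix}$ is the least $T$ for which there is a distribution $p$ such that, for every $y$, i.i.d. sampling from $p$ gives $\mathbb E\Delta_T\le\varepsilon\Delta_0$.
- $T_{\rm uni}$ is defined like $T_{\rm fix}$, with $p$ uniform.

The *adaptivity gap* is the largest ratio among problems that need many epochs:
$$\Gamma_k(\varepsilon):=\lim_{K\to\infty}\ \sup\Big\{\frac{T_{\rm fix}}{T_{\rm ada}}\ :\ \dim\ker A\le k,\ \ T_{\rm ada}\ge Kn\Big\}.$$
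The supremum is over matrices of all sizes.

A randomized rule that reaches accuracy $\varepsilon$ in expectation reaches it on some sample path. So no adaptive rule has a worst-case time below $T_{\rm ada}$. The fixed distribution, in contrast, is chosen before $y$ is seen.

## 3 Adaptive versus Fixed Sampling

Define
$$h(\varepsilon):=\frac14\cdot\frac{1+\sqrt\varepsilon}{1-\sqrt\varepsilon}\,\ln\frac1\varepsilon ,$$
which tends to $1$ as $\varepsilon\to1$.

**Theorem 3.1.** *For all $k\ge0$ and $0<\varepsilon<1$, we have $\Gamma_k(\varepsilon)=2\gamma_k\,h(\varepsilon)$. In particular,*
$$\Gamma_0(\varepsilon)=\pi\,h(\varepsilon),\qquad \Gamma_k(\varepsilon)=(4+o(1))\,h(\varepsilon)\ln k\quad(k\to\infty).$$
*Moreover, with no condition on the number of epochs, every matrix of nullity at most $k$ satisfies $T_{\rm fix}\le\lceil 2\,\Gamma_k(\varepsilon)\,T_{\rm ada}\rceil$.*

| $\varepsilon$ | $1/2$ | $10^{-2}$ | $10^{-4}$ | $10^{-6}$ |
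|---|---|---|---|---|
| $\Gamma_0(\varepsilon)$ | 3.17 | 4.42 | 7.38 | 10.87 |

Sections 3.1 to 3.3 give the upper bounds, and Section 3.4 gives the matching construction.

### 3.1 Key lemma

The decrease of the objective limits how far any run can travel.

**Lemma 3.2.** *Suppose a run of $T$ steps on (1) updates coordinate $i$ exactly $N_i$ times, and let $u=\alpha^{(T)}-\alpha^{(0)}$. Then*
$$\frac{\|u\|_1^2}{T}\le\sum_{N_i>0}\frac{u_i^2}{N_i}\le 2(\Delta_0-\Delta_T).$$

*Proof.* The objective is $1$-strongly convex along each coordinate, so a step of length $s$ decreases it by at least $s^2/2$. By Cauchy–Schwarz, the squared steps on coordinate $i$ sum to at least $u_i^2/N_i$. The first inequality is Cauchy–Schwarz again. ∎

**Corollary 3.3.** *Every $A$ satisfies*
$$\frac{1-\sqrt\varepsilon}{1+\sqrt\varepsilon}\cdot\frac1\mu\ \le\ T_{\rm ada}\ \le\ \Big\lceil\frac{\ln(1/\varepsilon)}{\mu}\Big\rceil .$$

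*Proof.* Choosing the largest $|a_i^\top r_t|$ gives $\Delta_{t+1}\le(1-\mu)\Delta_t$, which proves the upper bound. For the lower bound, start at a unit vector $r_0$ with $\|A^\top r_0\|_\infty^2=\mu$. If a run reaches $\rho:=\|r_T\|\le\sqrt\varepsilon$, then
$$1-\rho\le r_0^\top(r_0-r_T)=-r_0^\top Au\le\sqrt\mu\,\|u\|_1\le\sqrt{\mu T(1-\rho^2)} .$$
Hence $\mu T\ge(1-\rho)/(1+\rho)$, and this expression decreases in $\rho$. ∎

### 3.2 Strategy I: The best fixed distribution

The usual analysis of fixed sampling gives the rate $\nu(p)$. An exact gap requires the true rate, which is close to $2\nu(p)$, together with a prefactor close to one. We start from the weighted-distance potential of Nesterov (2012) and Lu and Xiao (2015).

**Lemma 3.4.** *Run CD on (1) with i.i.d. sampling from $p$, and let $\tau=\max_{p_i>0}1/p_i$. Let $z$ agree with $\alpha^{(0)}$ off the support of $p$, with $\mathcal O(z)<\infty$. Then for $m\ge1$,*
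$$\sum_{s=0}^{m-1}\mathbb E\big[\mathcal O(\alpha^{(s)})-\mathcal O(z)\big]\le\tfrac12\|\alpha^{(0)}-z\|_{[p]}^2+\tau\,\mathbb E[\Delta_0-\Delta_m].$$

**Theorem 3.5.** *Suppose that $g=0$ or that the columns of $A$ are independent. Sample i.i.d. from $p$.*

*(a) If $0<\nu\le\nu(p)$, then $\mathbb E\Delta_t\le(1-\nu)^t\Delta_0$.*

*(b) If also $p>0$, then for every integer $m\ge1$,*
$$\mathbb E\Delta_{t+m}\le\exp\Big(-\frac{2\nu t}{(1+m\nu)(1+2\tau/m)}\Big)\Delta_0 .$$

*(c) For $g=0$ and any $p$, some $y$ with $\Delta_0>0$ gives $\mathbb E\Delta_t\ge(1-\nu(p))^{2t}\Delta_0$ for all $t$.*

Both statements are proved in Appendix A.1.

**Corollary 3.6.** *We always have $T_{\rm fix}\le\lceil\ln(1/\varepsilon)/\nu^\star\rceil$. For fixed $\varepsilon$, uniformly as $n\nu^\star\to0$,*
$$T_{\rm fix}=(1+o(1))\,\frac{\ln(1/\varepsilon)}{2\nu^\star}.$$
*If the columns are independent, the distributions achieving these upper bounds do so simultaneously for all $y$, $g$ and $\alpha^{(0)}$.*

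*Proof.* Part (a) with $p^\star$ gives the first claim, and part (c) gives the asymptotic lower bound. For the asymptotic upper bound, let $\xi=(n\nu^\star)^{1/3}<1$ and apply (b) with
$$p_i=(1-\xi)p_i^\star+\xi/n,\qquad \nu=(1-\xi)\nu^\star,\qquad m=\lceil\xi/\nu^\star\rceil .$$
Here $m\nu^\star\le2\xi$, and $\tau\le n/\xi=\xi^2/\nu^\star$ gives $\tau/m\le\xi$. ∎

### 3.3 Why does π appear?

It remains to compare $\mu$ with $\nu^\star$. By the minimax theorem,
$$\nu^\star=\min_X\ \max_i\ a_i^\top Xa_i,\tag{2}$$
where $X$ ranges over the positive semidefinite operators on $V$ with trace one. Restricting $X$ to rank one gives $\mu$. So the best fixed rate is the semidefinite relaxation of the greedy rate, and $\gamma_k$ is the worst ratio between the two programs.

**Theorem 3.7.** *We have $\gamma_0=\pi/2$. For $k\ge1$ and $0<\delta<1/2$,*
$$\gamma_k\le\frac{2\ln(25k/\delta^6)}{(1-2\delta)^2}.\tag{3}$$
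*As $k\to\infty$, $\gamma_k=(2+o(1))\ln k$.*

The case $k=0$ is the classical little Grothendieck inequality. Appendix A.2 proves all cases.

*Proof of the upper bounds in Theorem 3.1.* By Corollary 3.3,
$$\frac{\ln(1/\varepsilon)}{2\nu^\star}\le\frac{\gamma_k\ln(1/\varepsilon)}{2\mu}\le2\gamma_kh(\varepsilon)\,T_{\rm ada}.$$
The same corollary shows that $T_{\rm ada}\ge Kn$ with $K>1$ implies $n\nu^\star\le n\mu\le\ln(1/\varepsilon)/(K-1)$. Corollary 3.6 now gives $\Gamma_k(\varepsilon)\le2\gamma_kh(\varepsilon)$, and also $T_{\rm fix}\le\lceil4\gamma_kh(\varepsilon)T_{\rm ada}\rceil$ for every matrix. ∎

### 3.4 Strategy II: A flywheel

To attain the lower bound of Corollary 3.3, almost all steps must have the same length. This is difficult because exact steps normally shrink with the error. We therefore add auxiliary columns that act as a flywheel. Early in the run, part of the residual is moved into their span and stored almost without loss. Later it is released to keep the steps long.

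**Theorem 3.8.** *Let $B=[b_1,\dots,b_N]\neq0$ have $\|b_i\|\le1$ and range $U$. Let $0<\varepsilon<1$ and $\delta>0$. There is an integer $n$ such that, for every small $\eta>0$, some matrix $A_\eta$ with $n$ unit columns and the same nullity as $B$ has the following properties.*

*(a) Its range contains $U$. For each $i\le N$, two columns $a_i^\pm$ satisfy $|v^\top a_i^\pm|\le\eta|v^\top b_i|$ for all $v\in U$. The other columns are orthogonal to $U$.*

*(b)* $\displaystyle T_{\rm ada}\le\frac1{\eta^2}\Big(\frac{1-\sqrt\varepsilon}{1+\sqrt\varepsilon}\cdot\frac1{\mu(B)}+\delta\Big).$

The construction is given in Appendix A.3.

*Proof of the lower bound in Theorem 3.1.* Take any nonzero $B$ of nullity at most $k$, scaled so that $\|b_i\|\le1$. Testing Definition 2.1 on vectors of $U$ gives
$$\mu(A_\eta)\le\eta^2\mu(B),\qquad \nu^\star(A_\eta)\le\eta^2\nu^\star(B).$$
As $\eta\to0$, Corollary 3.3 gives $T_{\rm ada}/n\to\infty$. Corollary 3.6 gives $T_{\rm fix}\ge(1-o(1))\ln(1/\varepsilon)/(2\eta^2\nu^\star(B))$. Dividing by (b) and letting $\delta\to0$ yields $\Gamma_k(\varepsilon)\ge2h(\varepsilon)\mu(B)/\nu^\star(B)$. Now take the supremum over $B$. ∎

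### 3.5 Two variations

The first variation replaces the best fixed distribution by the uniform one.

**Theorem 3.9.** *With no restriction on the nullity,*
$$\lim_{K\to\infty}\ \sup\Big\{\frac{T_{\rm uni}}{n\,T_{\rm ada}}\ :\ T_{\rm ada}\ge Kn\Big\}=h(\varepsilon).$$

See Appendix A.4 for the proof. The second variation concerns a single instance and needs no assumption on $A$ or $g$.

**Theorem 3.10.** *Suppose some run of $T$ steps on (1) decreases the objective by $D$ and updates coordinate $i$ exactly $N_i$ times. Restart from the same point and take $t$ i.i.d. steps. The expected decrease is at least*
$$\frac{t-T}{t+T}\,D\quad\text{if }p_i=\frac{N_i}T,\qquad\qquad \frac{t-n\max_iN_i}{t+n}\,D\quad\text{if }p_i=\frac1n .$$

*Proof.* Let $z$ be the endpoint of the run, $u=z-\alpha^{(0)}$, and $P$ the expected decrease. Lemma 3.4 and monotonicity give $t(D-P)\le\frac12\|u\|_{[p]}^2+\tau P$. In the first case, $\tau\le T$ and Lemma 3.2 gives $\frac12\|u\|_{[p]}^2\le TD$. In the second, $\tau=n$ and $\frac12\|u\|_{[p]}^2\le nD\max_iN_i$. ∎

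Thus $3T$ steps at the run's own frequencies, or $3nT$ uniform steps, recover half of its progress. Measured this way, the actual gain over uniform sampling is $O(n)$. The factor $n^{3/2}$ of Perekrestenko et al. compares two upper bounds and cannot occur as such a speed-up.

## 4 Applications

### 4.1 Lasso with independent features

**Corollary 4.1.** *Let $A$ have independent columns. For every instance of (1) with this matrix, sampling from $p^\star$ gives*
$$\mathbb E\Delta_t\le\Big(1-\frac2\pi\mu\Big)^t\Delta_0.\tag{4}$$
*The upper bounds of Theorem 3.1 for $k=0$ remain true when $T_{\rm ada}$ and $T_{\rm fix}$ are worst cases over all Lasso problems with matrix $A$, started at zero.*

*Proof.* Inequality (4) follows from Theorems 3.5(a) and 3.7. The upper bounds of Corollary 3.6 cover the Lasso, so it suffices to show that $T_{\rm ada}$ does not decrease. Fix $y$ and let the regularization parameter $\lambda$ tend to zero. Among the finitely many index sequences of a given length, one succeeds along a subsequence. The iterates and the optimal value are continuous at $\lambda=0$, so that sequence also succeeds for least squares. ∎

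For greedy selection on the Lasso, Karimireddy et al. (2019, Theorem 1) prove the factor $(1-\mu)^{\lceil t/2\rceil}$. For $n\ge2$ we have $\mu\le1/2$, and hence $(1-2\mu/\pi)^2<1-\mu$. A fixed distribution therefore has a better guaranteed rate than that greedy bound.

### 4.2 Lasso and hinge-loss SVM near the solution

Now let $A$ have any shape and rank. Up to scaling, the SVM dual minimizes $\frac12\|\sum_i\alpha_ix_i\|^2-\sum_i\alpha_i$ over $[0,C]^n$, where $x_i$ is an example multiplied by its label.

Call an instance of (1) *regular* if $\alpha^\star$ is unique and there is a nonempty set $S$ such that:

- for $i\in S$, $g_i$ is affine near $\alpha_i^\star$;
- for $i\notin S$, $-a_i^\top(A\alpha^\star-y)$ lies in the interior of $\partial g_i(\alpha_i^\star)$.

For the Lasso and the SVM this is strict complementarity, and $S$ consists of the nonzero coefficients or the free support vectors. Let $\mathcal N_\theta$ be the set of points that agree with $\alpha^\star$ off $S$ and have suboptimality at most $\theta$.

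**Theorem 4.2.** *For a regular instance, $A_S$ has independent columns. For small $\theta>0$, the worst-case adaptive and fixed times over starting points in $\mathcal N_\theta$ equal $T_{\rm ada}$ and $T_{\rm fix}$ of $A_S$.*

*Conversely, every matrix with independent unit columns is the normalized $A_S$ of a regular Lasso and of a regular SVM. Hence, with epochs of length $|S|$, the local adaptivity gap of both problems is exactly $\pi h(\varepsilon)$.*

See Appendix A.5 for the proof.

### 4.3 Computational costs

Our bounds count coordinate updates and charge nothing for selecting them. Once $p^\star$ is known, a step costs one column update. The fully adaptive schemes of Perekrestenko et al. cost a pass over the data per step.

Finding $p^\star$ is a semidefinite program, whose cost we do not count. In Corollary 4.1 it is solved once for all responses and regularizers. In Theorem 4.2 it requires $S$, so an adaptive rule can still be valuable for discovering that set.

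## 5 Discussion of the results

Adaptive sampling based on residuals or gaps was developed by Csiba et al. (2015), Osokin et al. (2016) and Perekrestenko et al. (2017). These works compare upper bounds for particular rules. Nutini et al. (2015) identified $\mu$ as the rate of greedy selection. Stich et al. (2017) showed that its one-step advantage over uniform sampling can be anywhere between $1$ and $n$. Other work compares cyclic with random orders (Gürbüzbalaban et al., 2017; Yu and Diakonikolas, 2026). The former exhibits the factor two that deterministic alternation can gain, which our construction also uses.

The closest work is Gower et al. (2019). They use the constants $\mu$ and $\nu(p)$ and show that the greedy guarantee is strictly better than that of any fixed distribution. Theorem 3.1 gives the sharp converse, for actual running times and for all selection rules. We are not aware of an earlier determination of this gap. The semidefinite program for $p^\star$ appears in Dai et al. (2014) and Gower and Richtárik (2015). Parts (a) and (c) of Theorem 3.5 are standard, and the doubled rate in (b) appears for uniform sampling, with a larger prefactor, in Lu and Xiao (2015).

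Several tools are borrowed. The constant $\pi/2$ and its extremal example go back to Grothendieck (1953); see also Nesterov (1998) and Alon and Naor (2006). An $O(\log n)$ bound for relaxations such as (2) is due to Nemirovski et al. (1999). Our replacement of $n$ by the nullity is in the spirit of the Kislyakov–Pisier extension of Grothendieck's theorem (Pisier, 1978). Lemma 3.2 is a coordinate-wise form of a classical estimate for products of projections (Halperin, 1962). Turning a vector by many small projections is also a known device; see Kopecká and Müller (2014).

**Conclusion.** For least squares with independent columns, and for the final phase of the Lasso and the SVM, good fixed frequencies deliver all the benefit of adaptivity up to the factor $\pi h(\varepsilon)$. This exact value concerns worst-case starting points and quadratic smooth parts. We leave open the values of $\gamma_k$ for finite $k\ge1$, whether the extra factor two for short runs is necessary, and the global gap for non-quadratic losses.

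## A Proofs

### A.1 Fixed sampling

Given an iterate $\alpha$, let $c_i=a_i^\top(A\alpha-y)$. Setting coordinate $i$ to $x$ changes the objective by
$$\phi_i(x)=c_i(x-\alpha_i)+\tfrac12(x-\alpha_i)^2+g_i(x)-g_i(\alpha_i).$$
Let $\hat\alpha_i$ minimize $\phi_i$, and put $d_i=-\phi_i(\hat\alpha_i)\ge0$. The expected decrease in one step is $\sum_ip_id_i$.

**Proof of Lemma 3.4.** Strong convexity gives $\phi_i(z_i)\ge-d_i+\frac12(z_i-\hat\alpha_i)^2$, that is,
$$\tfrac12(\hat\alpha_i-z_i)^2-\tfrac12(\alpha_i-z_i)^2\le d_i+c_i(z_i-\alpha_i)+g_i(z_i)-g_i(\alpha_i).$$
Sum over the support of $p$, off which $\alpha$ and $z$ agree. The left side becomes the expected one-step change of $\frac12\|\alpha-z\|_{[p]}^2$. By convexity of the quadratic, the right side is at most $\tau\sum_ip_id_i+\mathcal O(z)-\mathcal O(\alpha)$. Take expectations, sum over $m$ steps, and drop the final squared distance. ∎

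**Proof of Theorem 3.5.** When $p>0$, apply Lemma 2.2(b) to $A(\alpha-\alpha^\star)$. It gives $u$ such that
$$\alpha-u\ \text{ minimizes }\mathcal O,\qquad \nu\|u\|_{[p]}^2\le\|Au\|^2.\tag{5}$$
The first statement holds because either $\mathcal O$ depends only on $A\alpha$, or $A$ is injective and $u=\alpha-\alpha^\star$.

(a) Let $\Delta$ be the suboptimality of $\alpha$. For $g=0$, the expected decrease is $\frac12\sum_ip_i(a_i^\top r)^2\ge\nu\Delta$. For independent columns, $s_i:=\nu/p_i\le1$. Convexity of $g_i$ and (5) give
$$\begin{aligned}-\sum_ip_id_i\le\sum_ip_i\phi_i(\alpha_i-s_iu_i)&\le\nu\sum_i\big[-c_iu_i+g_i(\alpha_i^\star)-g_i(\alpha_i)\big]+\tfrac{\nu^2}2\|u\|_{[p]}^2\\&=-\nu\Delta-\tfrac\nu2\|Au\|^2+\tfrac{\nu^2}2\|u\|_{[p]}^2\le-\nu\Delta .\end{aligned}$$

(b) Take $\alpha=\alpha^{(t)}$, $\theta=m\nu/(1+m\nu)$ and $z=\alpha-\theta u$. Since the smooth part is quadratic and $g$ is convex,
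$$\mathcal O(\alpha)-\mathcal O(z)\ge\theta\Delta_t+\tfrac12\theta(1-\theta)\|Au\|^2 .$$
Using (5) and $m\nu(1-\theta)=\theta$, we get
$$m\big(\mathcal O(\alpha)-\mathcal O(z)\big)-\tfrac12\|\alpha-z\|_{[p]}^2\ge m\theta\Delta_t .$$
Apply Lemma 3.4 conditionally on $\alpha^{(t)}$ and take expectations. With $E_t=\mathbb E\Delta_t$, this yields
$$\sum_{s=0}^{m-1}(E_t-E_{t+s})+\tau(E_t-E_{t+m})\ge m\theta E_t .$$
The left side equals $\Phi_t-\Phi_{t+1}$, where $\Phi_t:=\sum_{s=0}^{m-1}(m-1-s+\tau)E_{t+s}$. The weights in $\Phi_t$ have sum $w\le\frac12m^2(1+2\tau/m)$, and monotonicity gives $wE_{t+m}\le\Phi_t\le wE_t$. Therefore $\Phi_{t+1}\le(1-m\theta/w)\Phi_t$, so $E_{t+m}\le e^{-tm\theta/w}\Delta_0$. Substituting $\theta$ and the bound on $w$ proves (b).

(c) Let $M=\sum_ip_ia_ia_i^\top$, and let $r_0\in V$ be an eigenvector with eigenvalue $\nu(p)$. Then $\mathbb Er_t=(I-M)^tr_0=(1-\nu(p))^tr_0$. Apply Jensen's inequality. ∎

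### A.2 Proof of Theorem 3.7

Write $p=p^\star$ and $\nu=\nu^\star$, and let $X$ be optimal in (2). Draw $r\sim N(0,X/\nu)$, and set $z=A^\top r$ and $\sigma=\sqrt\nu\,\|r\|$. Each $z_i$ is a centered Gaussian of variance at most one. Also $\mathbb E\sigma^2=1$ and $\mathbb E\sigma^4=1+2\operatorname{tr}X^2\le3$.

*Upper bound for $k=0$.* Let $M=\sum_ip_ia_ia_i^\top$, so that $M\succeq\nu I$ on $V$. Then
$$\nu\le\operatorname{tr}(MX)=\sum_ip_i\,a_i^\top Xa_i\le\nu .$$
Hence $MX=\nu X$, so $Mr=\nu r$ almost surely, and $z_i$ has variance one whenever $p_i>0$. By independence of the columns, there is $v\in V$ with $A^\top v=\operatorname{sign}(z)$. It satisfies $\|v\|\le\mu^{-1/2}$. Therefore
$$\sqrt{2/\pi}=\mathbb E\sum_ip_i|z_i|=\mathbb E\,v^\top Mr=\nu\,\mathbb E\,v^\top r\le\sqrt{\nu/\mu}\ \mathbb E\sigma\le\sqrt{\nu/\mu}.$$

*Upper bound for $k\ge1$.* We truncate $z$ and then correct it so that it lies in $A^\top V$ again. Let $b=\sqrt{2\ln(25k/\delta^6)}$. Let $\bar z$ be $z$ with its entries clipped to $[-b,b]$, and put $\zeta=z-\bar z$. The standard normal density satisfies $\varphi(b+s)\le e^{-b^2/2}\varphi(s)$ for $s\ge0$. So $\mathbb E|\zeta_i|$ and $\mathbb E\zeta_i^2$ are both at most $e^{-b^2/2}$.

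Let $R$ be the $\ell_\infty$ distance from $\bar z$ to $A^\top V=(\ker A)^\perp$. By duality, and because $z\perp\ker A$,
$$R=\max\{x^\top\zeta:\ x\in\ker A,\ \|x\|_1\le1\}.$$
Choose a basis $x^1,x^2,\dots$ of $\ker A$ that spans a parallelepiped of maximal volume subject to $\|x^j\|_1\le1$. By Cramer's rule, every feasible $x$ has coefficients in $[-1,1]$ in this basis. Thus $R\le\sum_j|\zeta^\top x^j|$, and $\mathbb ER\le ke^{-b^2/2}$.

Take $v\in V$ with $\|A^\top v-\bar z\|_\infty=R$. The definitions of $\mu$ and $\nu$ give
$$\sqrt\mu\,\|v\|\le b+R,\qquad \sqrt\nu\,\|r-v\|\le\Big(\sum_ip_i\zeta_i^2\Big)^{1/2}+R .$$
Since $\nu\le\mu$, the triangle inequality yields
$$\sigma\le b\sqrt{\nu/\mu}+Y,\qquad Y:=2R+\Big(\sum_ip_i\zeta_i^2\Big)^{1/2}.$$
Here $\mathbb EY\le2ke^{-b^2/2}+e^{-b^2/4}\le\frac7{25}\delta^3$. Markov's inequality gives $\mathbb P(Y\ge\delta)<\delta^2/3$. The Paley–Zygmund inequality gives $\mathbb P(\sigma^2>1-\delta)\ge\delta^2/3$. So some outcome has $\sigma>1-\delta$ and $Y<\delta$. It follows that $b\sqrt{\nu/\mu}\ge1-2\delta$, which is (3). For large $k$, taking $\delta=1/\ln k$ gives $\gamma_k\le(2+o(1))\ln k$.

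*Lower bound for $k=0$.* Let $x_1,\dots,x_n$ be independent uniform points on the unit sphere of $\mathbb R^d$, with Gram matrix $G$. Take $A=(G+I)^{-1/2}$. For $s=A^\top r$ we have $\|r\|^2=s^\top(G+I)s$, so $\operatorname{diag}(p^\star)\succeq\nu^\star(G+I)$. Taking the trace against $G$ gives
$$1/\nu^\star\ge\operatorname{tr}G^2\ge n^2/d .$$
On the other hand, the uniform law of large numbers gives, almost surely as $n\to\infty$,
$$\frac1\mu=\max_{\|s\|_\infty\le1}s^\top(G+I)s\le\max_{\|w\|=1}\Big(\sum_i|x_i^\top w|\Big)^2+n=n^2\big(m_d^2+o(1)\big),$$
where $m_d=\mathbb E|x_1^\top w|$ for any unit vector $w$. Since $d\,m_d^2\to2/\pi$ as $d\to\infty$, we get $\gamma_0\ge\pi/2$.

*Lower bound for large $k$.* Fix $0<c<1$. A cap $\{a:a^\top x\ge c\}$ of the unit sphere of $\mathbb R^d$ has normalized measure $\omega_d=(1-c^2)^{d/2+o(d)}$. Take a $1/d$-net of the sphere with at most $(3d)^d$ points, and draw $n_d=\lceil2d\ln(3d)/\omega_d\rceil$ uniform columns. By a union bound, with positive probability the cap around every net point contains a column.

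For such a matrix and $d>1/c$, we have $V=\mathbb R^d$ and $\mu\ge(c-1/d)^2$. Taking traces shows $\nu^\star\le1/d$. Also $\ln n_d=\frac d2\ln\frac1{1-c^2}+o(d)$. Choosing the largest $d$ with $n_d\le k$, we obtain
$$\liminf_{k\to\infty}\frac{\gamma_k}{\ln k}\ge\frac{2c^2}{-\ln(1-c^2)} .$$
The right side tends to $2$ as $c\to0$. ∎

### A.3 Proof of Theorem 3.8

Write $\mu_B=\mu(B)$. Fix $0<\rho<\sqrt\varepsilon$ such that
$$C_\rho:=\frac{1-\rho}{1+\rho}\cdot\frac1{\mu_B}\le\frac{1-\sqrt\varepsilon}{1+\sqrt\varepsilon}\cdot\frac1{\mu_B}+\frac\delta4 .$$
We first design idealized moves and then implement them by coordinate steps.

Let $\Pi$ be a Euclidean plane orthogonal to $U$, and let $c\in\Pi$ be a unit vector. For a parameter $L\ge1$, put $\tilde b_i=b_i+Lc$ and $\ell_i=\|\tilde b_i\|^2\in[L^2,2L^2]$. The moves on $x=(v,z)\in U\oplus\Pi$ are as follows.

- A *push* on $i$ of strength $s\in(0,1/\ell_i)$ maps $x$ to $x-s(\tilde b_i^\top x)\tilde b_i$. Its *cost* $\omega$ is defined by $1-s\ell_i=e^{-2\omega\ell_i}$.
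- A *rotation* turns $z$ within $\Pi$, at no cost.
- An *erasure* sets $z=0$, at no cost.

**Step 1: The idealized run.** We claim that for large $L$, every $(v,0)$ with $\|v\|\le1$ can be brought to norm at most $\rho$ by finitely many moves of total cost at most $C_\rho+\delta/2$.

First we charge the flywheel. While $\|v\|>\rho$ and $\|z\|<3/L$, rotate $z$ to be orthogonal to $c$, choose $i$ with $(b_i^\top v)^2\ge\mu_B\rho^2$, and push with $s=1/(2\ell_i)$. This costs at most $1/L^2$ and does not increase $\|v\|$. It raises $\|z\|^2$ by
$$s^2L^2(b_i^\top v)^2\ge\frac{\mu_B\rho^2}{16L^2}.$$
So there are at most $\lceil144/(\mu_B\rho^2)\rceil$ such pushes. Fix $L$, independently of $v$, so that their total cost is at most $\delta/4$. If now $\|v\|\le\rho$, erase and stop.

Otherwise the state $(v_0,z_0)$ has $\rho<\|v_0\|\le1$ and $\|z_0\|\ge3/L$. By Lemma 2.2(a), $v_0=Bu$ with $\mu_B\|u\|_1^2\le\|v_0\|^2$. Set
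$$F=\frac{(1+\rho)\|v_0\|^2}{2\|u\|_1}.$$
Then $F\le1$, because $\|u\|_1\ge\|v_0\|$.

Perform $J$ rounds, with $J$ large. In each round, for every $i$ with $u_i\ne0$, rotate $z$ so that $\tilde b_i^\top x=F\operatorname{sign}(u_i)$. Then push on $i$ with strength
$$s_i=\frac{(1-\rho)|u_i|}{JF}.$$
Since $\tilde b_i^\top x=b_i^\top v+Lc^\top z$, the required rotation exists whenever
$$L\|z\|\ge F+\|v\|.\tag{6}$$

We verify (6) by induction over the rounds. A complete round subtracts $(1-\rho)v_0/J$ from $v$. It decreases $\|x\|^2$ by
$$\sum_i(2s_i-s_i^2\ell_i)F^2\le2F^2\sum_is_i=\frac{(1-\rho^2)\|v_0\|^2}J .$$
After $\theta J$ complete rounds, therefore, $v=(1-\theta(1-\rho))v_0$ and
$$\begin{aligned}\|z\|^2&\ge\|z_0\|^2+\|v_0\|^2\big[1-\theta(1-\rho^2)-(1-\theta(1-\rho))^2\big]\\&=\|z_0\|^2+\theta(1-\theta)(1-\rho)^2\|v_0\|^2\ \ge\ 9/L^2 .\end{aligned}$$
Throughout the next round, $\|v\|\le1+\|u\|_1/J$ and $L\|z\|\ge3-L^2\|u\|_1/J$. So (6) holds when $J$ is large.

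After $J$ rounds we have $v=\rho v_0$, and we erase. As $J\to\infty$, the cost of the rounds tends to
$$\frac J2\sum_is_i=\frac{1-\rho}{1+\rho}\cdot\frac{\|u\|_1^2}{\|v_0\|^2}\le C_\rho .$$
This proves the claim.

**Step 2: Replacing the free moves by projections.** An erasure is the product of the projections of $z$ onto two perpendicular lines of $\Pi$. Suppose the idealized run rotates $z\ne0$ by an angle $\psi$. Project instead onto the lines at angles $\psi/m,2\psi/m,\dots,\psi$ from $z$. This produces the rotated vector times $\cos^m(\psi/m)$, a factor that tends to one as $m\to\infty$. All the maps are linear contractions, so the final error is at most the sum of these individual errors.

Call a finite product of pushes and such projections a *word*. We have shown that every $v$ in the closed unit ball of $U$ has a word $\mathsf W$ of cost at most $C_\rho+\delta/2$ with $\|\mathsf Wv\|<\sqrt\varepsilon$. This is an open condition on $v$. By compactness, a finite family $\mathcal F$ of such words satisfies
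$$\max_{v\in U,\ \|v\|\le1}\ \min_{\mathsf W\in\mathcal F}\|\mathsf Wv\|<\sqrt\varepsilon .\tag{7}$$

**Step 3: Making the auxiliary columns independent.** The projections used in $\mathcal F$ have the form $I-w_jw_j^\top$ for unit vectors $w_1,\dots,w_q\in\Pi$. We may assume that $w_1,w_2$ are orthonormal. Enlarge $\Pi$ to a space $W$, orthogonal to $U$, with orthonormal basis $w_1,w_2,f_3,\dots,f_q$. For $j\ge3$, replace $w_j$ by $(w_j+\zeta f_j)/\sqrt{1+\zeta^2}$.

For $\zeta>0$, the new vectors $w_1,\dots,w_q$ form a basis of $W$. The words depend continuously on $\zeta$, so we can fix $\zeta>0$ for which (7) still holds. Write the left side of (7) as $\sqrt\varepsilon-2\kappa$, with $\kappa>0$.

**Step 4: Replacing the pushes by alternation.** In $U\oplus W\oplus\mathbb R^N$, let $A_\eta$ have the $n=q+2N$ columns
$$w_1,\dots,w_q,\qquad a_i^\pm=\frac{\eta\tilde b_i\pm e_i}{\sqrt{1+\eta^2\ell_i}}\quad(i\le N),$$
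where $e_1,\dots,e_N$ is the standard basis of the last summand. These columns span the whole space, so the nullity is $N-\dim U$, the same as for $B$. Property (a) is immediate.

The steps on $a_i^+$ and $a_i^-$ fix the orthogonal complement of $\operatorname{span}(\tilde b_i,e_i)$. Within this plane they project onto two lines, both of which tend to the line through $\tilde b_i$ as $\eta\to0$. The angle between these lines has cosine $(1-\eta^2\ell_i)/(1+\eta^2\ell_i)$. Hence the product of $\lceil\omega/\eta^2\rceil$ alternating steps converges, on this plane, to
$$e^{-2\omega\ell_i}\,\tilde b_i\tilde b_i^\top/\ell_i .$$
The limit operator preserves $U\oplus W$ and acts there as the push of cost $\omega$. Each word in $\mathcal F$ thus becomes a sequence of CD steps.

**Step 5: Arbitrary starting points.** Give each of these sequences the same prefix. First update $a_1^+,\dots,a_N^+$ once each. As $\eta\to0$, this converges to the projection onto $U\oplus W$. Then sweep repeatedly through $w_1,\dots,w_q$. A sweep fixes $U$, and it has norm less than one on $W$ because the $w_j$ span $W$. So a number of sweeps independent of $\eta$ has norm at most $\kappa$ on $W$.

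In the limit $\eta\to0$, one of our finitely many sequences therefore maps any given unit residual to norm at most $\sqrt\varepsilon-\kappa$. For small $\eta$, each of them is within $\kappa$ of its limit in operator norm. So every starting point has a sequence that achieves $\Delta_T\le\varepsilon\Delta_0$.

Each sequence has length at most $(C_\rho+\delta/2)/\eta^2+O(1)$, and shorter ones can be padded because CD is monotone. By the choice of $\rho$, this proves (b) for small $\eta$. ∎

### A.4 Proof of Theorem 3.9

Let $p$ be uniform and $\sigma^2=n\nu(p)$. Take a unit vector $r\in V$ such that $z=A^\top r$ has norm $\sigma$. We may assume $z_1=\|z\|_\infty$. Put
$$s=\sqrt{\sigma^2-z_1^2},\qquad v=r-\tfrac12(z_1-s)_+\,a_1 .$$
If $z_1\le s$, then $\|A^\top v\|_\infty=z_1\le\sigma/\sqrt2$. Otherwise $\|A^\top v\|_\infty\le(z_1+s)/2\le\sigma/\sqrt2$. In both cases $\|v\|\ge1-\sigma$, so $\sqrt{2\mu}\,(1-\sigma)\le\sigma$. It follows that
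$$\nu(p)\ge\nu:=\frac{2\mu}{n(1+\sqrt{2\mu})^2}.$$

As $K\to\infty$ we have $\mu\to0$. Theorem 3.5(b) with $\tau=n$ and $m=\lceil n/\sqrt\mu\rceil$, followed by Corollary 3.3, gives
$$T_{\rm uni}\le(1+o(1))\frac{n\ln(1/\varepsilon)}{4\mu}\le(1+o(1))\,n\,h(\varepsilon)\,T_{\rm ada}.$$

For the reverse inequality, apply Theorem 3.8 to $B=[1]$. Then $T_{\rm ada}/n\to\infty$ as before, and property (a) gives $\nu(p)\le2\eta^2/n$. Theorem 3.5(c) yields $T_{\rm uni}\ge(1-o(1))\,n\ln(1/\varepsilon)/(4\eta^2)$. Divide by property (b) and let $\delta\to0$. ∎

### A.5 Proof of Theorem 4.2

For $i\in S$, optimality says that the slope of $g_i$ cancels $a_i^\top(A\alpha^\star-y)$. So points near $\alpha^\star$ that agree with it off $S$ have suboptimality $\frac12\|A_S(\alpha_S-\alpha_S^\star)\|^2$. Uniqueness of $\alpha^\star$ makes $A_S$ injective. By convexity, for small $\theta$ the set $\mathcal N_\theta$ is an ellipsoid inside this neighborhood.

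On a small enough ellipsoid, $-a_i^\top(A\alpha-y)\in\partial g_i(\alpha_i^\star)$ for every $i\notin S$, so those updates do nothing. For $i\in S$, the least squares step stays in the ellipsoid. It is a local, hence global, minimizer along its coordinate. Thus CD on $\mathcal N_\theta$ is least squares CD for $A_S$, which is invariant under scaling of the residual. Probability placed outside $S$ only inserts idle steps, and by monotonicity this cannot help. This proves the first part.

Conversely, let $A$ have independent unit columns, and put $H=A^\top A$.

For the Lasso with penalty $\lambda\|\alpha\|_1$, take $y=A\mathbf 1+\lambda AH^{-1}\mathbf 1$. Then $A^\top(A\mathbf 1-y)=-\lambda\mathbf 1$, so the instance is regular with $\alpha^\star=\mathbf 1$ and $S=[n]$.

For the SVM, let $\beta$ minimize $\|A\beta\|$ over the probability simplex. Optimality gives $(H\beta)_i\ge\|A\beta\|^2>0$ for all $i$. Perturb $\beta$ so that $\beta>0$ and still $H\beta>0$. Set
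$$x_i=a_i/(H\beta)_i,\qquad \alpha_i^\star=\beta_i(H\beta)_i,\qquad C>\max_i\alpha_i^\star .$$
Then $x_i^\top\sum_j\alpha_j^\star x_j=1$ for all $i$, so $\alpha^\star$ is the unique minimizer and lies in the interior of the box. The instance is regular with $S=[n]$, and its normalized columns are the $a_i$.

The last claim now follows from Theorem 3.1 with $k=0$. ∎
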